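\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fone}{{}_1F_1^{(\alpha)}}
\newcommand{\Ftwo}{{}_2F_1^{(\alpha)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Hypergeometric functions in randomized polynomial time]
{Randomized Polynomial-Time Approximation of ${}_1F_1$ and ${}_2F_1$ of a Semidefinite Matrix Argument in the Euler Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every fixed rational $\alpha>0$ we give a randomized algorithm that approximates the functions ${}_1F_1^{(\alpha)}(a;c;X)$ and ${}_2F_1^{(\alpha)}(a,b;c;X)$ of an $n\times n$ matrix to a prescribed relative accuracy. The parameters lie in the range $a,\,c-a>(n-1)/\alpha$ of Euler's integral, and $X$ is positive or negative semidefinite, with $X<I$ for ${}_2F_1$. The running time is polynomial in $n$, in the magnitudes of the data, and in the reciprocals of the error and of the distance to the boundary of this domain. No Jack function is evaluated. We replace the series by an average over a Markov chain, and estimate that average with permanents.
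\end{abstract}

\maketitle

\section{Introduction}

The distributions of the extreme eigenvalues of Wishart matrices, and of their analogues for general $\beta=2/\alpha$, are given by hypergeometric functions of a matrix argument \cite{DEKV,Forrester,Muirhead}. These functions are defined by a series over partitions. The standard way to evaluate them for general $\alpha$ is to sum that series with the algorithm of Koev and Edelman \cite{KE}, whose cost is not polynomial.

In this paper we show that the two most used functions, ${}_1F_1$ and ${}_2F_1$, can be approximated in randomized polynomial time for every fixed rational $\alpha>0$, when the parameters are in the Euler range and the argument is semidefinite.

Let $X$ have eigenvalues $x_1,\ldots,x_n$, and put
\[
\theta\equiv1/\alpha,\qquad \tau\equiv(n-1)\theta .
\]
The Gauss function of a matrix argument is
\begin{equation}\label{series}
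\Ftwo(a,b;c;X)\equiv\sum_{k=0}^\infty\sum_{\kappa\vdash k}
\frac{(a)_\kappa(b)_\kappa}{k!\,(c)_\kappa}\,C_\kappa^{(\alpha)}(X).
\end{equation}
Here $(a)_\kappa\equiv\prod_{(i,j)\in\kappa}(a-(i-1)\theta+j-1)$, the partitions have at most $n$ parts, and the Jack functions are normalized by $\sum_{\kappa\vdash k}C^{(\alpha)}_\kappa(X)=(\tr X)^k$. The series converges for $\|X\|<1$ and is continued analytically to all $X\le0$. Omitting $(b)_\kappa$ gives the confluent function $\Fone(a;c;X)$.

Koev and Edelman single out three obstacles:
\begin{itemize}
\item[(A)] the series must be summed to a high degree $m$;
\item[(B)] the number of partitions of $m$ is exponential in $\sqrt m$;
\item[(C)] a single Jack function is expensive.
\end{itemize}
They overcome (C) and see little to be done about (A) and (B). These two obstacles are serious. Already for $e^{\tr X}$ the degree must reach $\tr X$. When the eigenvalues are of order $n$, as they are for Wishart matrices, the number of terms is then exponential in $n$. Our main result avoids all three obstacles.

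\begin{theorem}\label{main}
Fix a rational $\alpha>0$. Let $a,b,c,x_1,\ldots,x_n$ and $\varepsilon\in(0,1)$ be rational. Assume that
\[
\eta\equiv\min(a,c-a)-(n-1)/\alpha>0,
\]
and that the $x_i$ are all nonnegative or all nonpositive. There is a randomized algorithm which, with probability at least $3/4$, returns to within relative error $\varepsilon$
\begin{enumerate}
\item the value $\Fone(a;c;X)$, in time polynomial in $n$, $c$, $\|X\|$, $1/\eta$, $1/\varepsilon$ and the length of the input;
\item if $X<I$, the value $\Ftwo(a,b;c;X)$, in time polynomial in these quantities, $|b|$ and $\|(I-X)^{-1}\|$.
\end{enumerate}
\end{theorem}

There is no restriction on $b$. The degree of the polynomial depends on $\alpha$ and is large, so this is a statement about complexity. We have not implemented the algorithm.

The starting point is a formula for ${}_2F_1$ that contains no partitions. Write $[n]\equiv\{1,\ldots,n\}$ and
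\[
[u]_k\equiv u(u-\theta)\cdots(u-(k-1)\theta).
\]
For $R\subseteq[n]$, write $[u]_R\equiv[u]_{|R|}$, $x^R\equiv\prod_{i\in R}x_i$ and $(1-x)^R\equiv\prod_{i\in R}(1-x_i)$. We call the elements of $[n]$ \emph{sites}. Define a Markov chain $R_0,S_0,R_1,S_1,\ldots$ on sets of sites, with $R_0=\emptyset$, by alternating two steps.
\begin{itemize}
\item \emph{Filling.} Given $R_l=Q$, choose $S_l=S\supseteq Q$ with probability
\begin{equation}\label{urn}
\frac{[a]_S}{[a]_Q}\cdot\frac{[c+l]_Q}{[c+l]_n}\cdot[c+l-a]_{n-|S|}.
\end{equation}
\item \emph{Thinning.} Form $R_{l+1}$ by keeping each $i\in S_l$ independently with probability $x_i$.
\end{itemize}
The numbers \eqref{urn} sum to $1$ by Vandermonde's identity. By the same identity, each empty site is filled with probability $(a-|Q|\theta)/(c+l-|Q|\theta)\le a/(c+l)$.

\begin{theorem}\label{chain}
Let $\alpha>0$, let $a,b,c-a>\tau$, and let $0\le x_i\le\rho<1$. For $L\ge1$ put
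\[
Z_L\equiv\E\prod_{l=1}^L\frac{[b+l]_{R_l}}{[c+l]_{R_l}},\qquad
\varepsilon_L\equiv\frac{n(1+a)\,|b-c|}{(1-\rho)L}.
\]
If $\varepsilon_L<1$, then
\[
(1-\varepsilon_L)\,Z_L\le\det(I-X)^a\,\Ftwo(a,b;c;X)\le(1-\varepsilon_L)^{-1}Z_L .
\]
\end{theorem}

Thus the point of truncation can be chosen in advance, with a guaranteed relative error. Simulating the chain directly is not enough, because the product can have an exponentially large relative variance. Most of our work goes into estimating $Z_L$.

We review earlier methods in Section~\ref{previous} and prove Theorem~\ref{chain} in Section~\ref{approach}. Section~\ref{algs} contains the algorithms, and Section~\ref{complexity} completes the proof of Theorem~\ref{main}. Section~\ref{stats} gives an application, and Section~\ref{concl} lists open problems.

\section{Previous Algorithms}\label{previous}

The algorithm of \cite{KE} applies to every ${}_pF_q$ and every $\alpha$. Its cost is bounded by $O(n\exp(2\pi\sqrt{2m/3}))$ for truncation at degree $m$, and the choice of $m$ is left to the user.

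Butler and Wood \cite{BW} apply Laplace's method to the Euler integrals for $\alpha=2$. Their parameter range is that of Theorem~\ref{main}. The resulting formulas are fast, but their error cannot be prescribed.

The holonomic gradient method \cite{HNTT,HTT} integrates a differential system for the $2^n$ square-free derivatives of ${}_1F_1$ or ${}_2F_1$. It avoids (A) at a cost exponential in $n$. We work with a similar vector of length $2^n$, but never store it.

Polynomial-time methods are available in special cases. For $\alpha=1$ there are determinantal formulas \cite{GR}. For $X=xI$ there are Pfaffian formulas when $\alpha=2$ \cite{Chiani}, and recursions for certain terminating series \cite{Kumar}. For $\alpha=2,1,\frac12$ and $a,c-a\ge\tau+1$, the Euler integral for ${}_1F_1$ is a log-concave integral over matrices, to which \cite{LV} applies. These methods rely on a special $\alpha$ or a special $X$. We know of no earlier polynomial-time method for general $\alpha$ and $X$.

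We borrow several ideas from approximate counting. Our basic subroutine is the permanent algorithm of Jerrum, Sinclair and Vigoda \cite{JSV}. Bravyi and Gosset \cite{BG} used matchings in a related way to simulate quantum ferromagnets. We replace a concave interaction by a self-consistent linear one, as Koehler, Lee and Risteski \cite{KLR} do for Ising models. Our use of stable polynomials follows the treatment of the exclusion process in \cite{BBL}. The final step, from crude estimates to accurate ones, is due to Sinclair and Jerrum \cite{SJ}. The permanent algorithm has recently been extended to common bases of two matroids and beyond \cite{CL,OAI}; we do not need these extensions.

\section{Our Approach}\label{approach}

We update the \emph{parameters} of the function, from $(b,c)$ to $(b+1,c+1)$, and repeat. In the limit the function becomes $\det(I-X)^{-a}$. Each update has nonnegative coefficients, and these are the transition probabilities of the chain.

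\subsection{Updating the Parameters}

Let $s_{ij}$ exchange $x_i$ and $x_j$. The Dunkl operators \cite{Dunkl}
\[
T_i\equiv\partial_i+\theta\sum_{j\ne i}\frac{1-s_{ij}}{x_i-x_j}
\]
act continuously on holomorphic functions in the unit polydisc. They commute, and for $i\neq j$
\begin{equation}\label{comm}
s_{ij}T_i=T_js_{ij},\qquad T_ix_j=x_jT_i-\theta s_{ij},\qquad
T_ix_i=x_iT_i+1+\theta\sum_{k\ne i}s_{ik}.
\end{equation}
We write $T_R\equiv\prod_{i\in R}T_i$.

We use the theorem of Kaneko \cite{Kaneko} and Yan \cite{Yan}. For $c>\tau$, the multiples of \eqref{series} are exactly the symmetric solutions, holomorphic at $0$, of the $n$ equations
\[
x_i(1-x_i)\partial_i^2F+\big(c-\tau-(a+b+1-\tau)x_i\big)\partial_iF
+\theta\sum_{j\ne i}\frac{x_i(1-x_i)\partial_iF-x_j(1-x_j)\partial_jF}{x_i-x_j}=abF.
\]
For symmetric $F$ these equations can be written as
\begin{equation}\label{system}
T_ix_i(x_i-1)T_iF+(a+b-1-\tau)x_iT_iF+abF=(c-1-\tau)T_iF .
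\end{equation}

Put $H_l\equiv\Ftwo(a,b+l;c+l;X)$ and
\begin{equation}\label{V}
V_Q^{(l)}\equiv\det(I-X)^a\,\frac{[c+l]_Q}{[a]_Q\,[b+l]_Q}\,(1-x)^Q\,T_QH_l .
\end{equation}

\begin{lemma}\label{contig}
Let $a,b,c>\tau$, $c+l-a>\tau$, $l\ge0$ and $0\le x_i<1$. Then
\[
V_Q^{(l)}=\E\left[\frac{[b+l+1]_{R_{l+1}}}{[c+l+1]_{R_{l+1}}}\,V^{(l+1)}_{R_{l+1}}\;\middle|\;R_l=Q\right].
\]
\end{lemma}

For $n=1$ this is a pair of Gauss's contiguous relations.

\begin{proof}
We may take $l=0$. Write $H\equiv H_0$ and $\bar a\equiv c-a$. For $\sigma\in\{0,1\}$ and $J\subseteq[n]$ define
\[
\mathcal E_J^\sigma(u)\equiv\sum_{P\subseteq J}[u-|P|\theta]_{|J|-|P|}\,(x-\sigma)^P\,T_P .
\]
Let $i\notin J$, and let $f$ be symmetric in the variables indexed by $J\cup i$. Then
\begin{align}
T_i\,\mathcal E^\sigma_J(u)f&=\mathcal E^\sigma_J(u-\theta)\,T_if,\label{R1}\\
\mathcal E^\sigma_{J\cup i}(u)f&=\big((x_i-\sigma)T_i+u-|J|\theta\big)\,\mathcal E^\sigma_J(u)f.\label{R2}
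\end{align}
Indeed, \eqref{comm} gives
\[
T_i(x-\sigma)^PT_Pf=(x-\sigma)^PT_PT_if-\theta\sum_{j\in P}(x-\sigma)^{P\setminus j}T_{P\setminus j}T_if .
\]
With $p=|P|$ and $m=|J|$, the coefficient of $(x-\sigma)^PT_PT_if$ on the left of \eqref{R1} is therefore
\[
[u-p\theta]_{m-p}-\theta(m-p)[u-(p+1)\theta]_{m-p-1}=[u-(p+1)\theta]_{m-p}.
\]
This proves \eqref{R1}, and \eqref{R2} follows by comparing coefficients. Products of the form \eqref{R2} appear in \cite{LaV}.

Put $\mathcal A_J\equiv\mathcal E^0_J(a)$, $\mathcal B_J\equiv\mathcal E^1_J(b)$ and
\[
W_i\equiv T_ix_i+a-1-\tau=x_iT_i+a-\theta\sum_{j\ne i}(1-s_{ij}).
\]
From \eqref{comm}, for $j\ne i$ and $S\not\ni i$,
\begin{equation}\label{W}
W_i(x_j-1)T_j=(x_j-1)T_jW_i-\theta T_is_{ij},\qquad
W_iT_S=T_SW_i+\theta\sum_{j\in S}s_{ij}T_S .
\end{equation}

\emph{Step 1.} We claim that, for $i\notin J$,
\begin{equation}\label{step1}
W_i\,\mathcal B_{J\cup i}H=(\bar a-|J|\theta)\,T_i\,\mathcal B_JH .
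\end{equation}
For $J=\emptyset$ this is \eqref{system}. Assume it for $J$, let $m=|J|$, and take $j\notin J\cup i$. By \eqref{R2} and the first relation in \eqref{W},
\[
W_i\mathcal B_{J\cup\{i,j\}}H=(\bar a-m\theta)\big((x_j-1)T_j+b-(m+1)\theta\big)T_i\mathcal B_JH-\theta T_i\mathcal B_{J\cup j}H .
\]
By \eqref{R1} and \eqref{R2}, the first term equals
\[
(\bar a-m\theta)\,\mathcal E^1_{J\cup j}(b-\theta)T_iH=(\bar a-m\theta)\,T_i\mathcal B_{J\cup j}H .
\]
This gives \eqref{step1} for $J\cup j$.

\emph{Step 2.} The function $G\equiv\mathcal B_{[n]}H$ is symmetric. We claim that
\begin{equation}\label{step2}
\mathcal A_SG=\frac{[\bar a]_n}{[\bar a]_{n-|S|}}\;T_S\,\mathcal B_{S^c}H .
\end{equation}
This is trivial for $S=\emptyset$. Let $i\notin S$ and $g\equiv\mathcal B_{S^c}H$. The function $T_Sg$ is symmetric in the variables outside $S$. Hence the second relation in \eqref{W}, followed by \eqref{step1}, gives
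\[
(x_iT_i+a-|S|\theta)\,T_Sg=T_SW_ig=\big(\bar a-(n-|S|-1)\theta\big)\,T_{S\cup i}\,\mathcal B_{S^c\setminus i}H .
\]
By \eqref{R2}, this is the step from $S$ to $S\cup i$ in \eqref{step2}.

\emph{Step 3.} Take $S=\{i\}$ in \eqref{step2} and apply $T_i(x_i-1)+b-\tau$ to both sides. By \eqref{R2},
\[
\big(T_i(x_i-1)+b-\tau\big)(x_iT_i+a)G=(\bar a-\tau)\,T_iG .
\]
Expanding with \eqref{comm} gives \eqref{system} with $b+1$ and $c+1$ in place of $b$ and $c$. Hence $G=G(0)H_1$.

\emph{Step 4.} Put $U_Q\equiv(1-x)^QT_QH/[b]_Q$. Repeated use of \eqref{R1} gives
\[
(1-x)^S\,T_S\mathcal B_{S^c}H=[b]_n\sum_{Q\supseteq S}(-1)^{|Q\setminus S|}U_Q .
\]
M\"obius inversion and \eqref{step2} now yield
\[
U_Q=\frac{G(0)}{[b]_n[\bar a]_n}\sum_{S\supseteq Q}[a]_S\,[\bar a]_{n-|S|}\,(1-x)^S\sum_{R\subseteq S}\frac{x^R\,T_RH_1}{[a]_R}.
\]
At $x=0$ and $Q=\emptyset$, Vandermonde's identity shows that the constant in front is $1/[c]_n$. Multiplying by $\det(I-X)^a[c]_Q/[a]_Q$ proves the lemma.
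\end{proof}

\subsection{Truncating the Product}

\begin{lemma}\label{tail}
Let $a,b,c>\tau$, $c+L-a>\tau$, $0\le x_i\le\rho<1$ and $\varepsilon_L<1$. Then, for every $Q$,
\[
1-\varepsilon_L\le V^{(L)}_Q\le(1-\varepsilon_L)^{-1}.
\]
\end{lemma}

\begin{proof}
The Jack functions have nonnegative coefficients \cite{KS}, and
\[
(b+l)_\kappa/(c+l)_\kappa\le(1+|b-c|/l)^{|\kappa|}.
\]
By dominated convergence, $H_l$ tends to ${}_1F_0^{(\alpha)}(a;X)=\det(I-X)^{-a}$ locally uniformly in the polydisc. Induction on $|Q|$ gives
\[
(1-x)^QT_Q\det(I-X)^{-a}=[a]_Q\det(I-X)^{-a}.
\]
Hence $V_Q^{(l)}\to1$ as $l\to\infty$.

Let $\xi_l\equiv|b-c|\,|R_l|/l$. Then $\big|\log([b+l]_{R_l}/[c+l]_{R_l})\big|\le\xi_l$. Iterating Lemma~\ref{contig} and passing to the limit, we get
\[
\E e^{-\xi}\le V_Q^{(L)}\le\E e^{\xi},\qquad\xi\equiv\sum_{l>L}\xi_l,
\]
for the chain started at $R_L=Q$.

We have $\E[\,|R_{l+1}|\mid R_l]\le\rho(|R_l|+na/l)$. So for $m\ge L$ and every value of $R_m$,
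\[
\E\Big[\sum_{l\ge m}\xi_l\;\Big|\;R_m\Big]\le\frac{|b-c|}{1-\rho}\Big(\frac nm+\sum_{l\ge m}\frac{na}{l(l+1)}\Big)\le\varepsilon_L .
\]
Now $\xi^k\le k!\sum_{l_1\le\cdots\le l_k}\xi_{l_1}\cdots\xi_{l_k}$. Conditioning successively gives $\E\xi^k\le k!\,\varepsilon_L^k$. Thus $\E e^\xi\le(1-\varepsilon_L)^{-1}$, while $\E e^{-\xi}\ge1-\varepsilon_L$.
\end{proof}

Theorem~\ref{chain} follows by applying Lemma~\ref{contig} $L$ times to $V^{(0)}_\emptyset$ and then using Lemma~\ref{tail}.

\subsection{Partial Sums}\label{partial}

Until the proof of Theorem~\ref{main} we assume that
\begin{equation}\label{normal}
\tau+\eta\le a\le b,\qquad c-a\ge\tau+\eta,\qquad 0<x_i\le\rho<1 .
\end{equation}
Put $N\equiv n+b+c+1/\eta+1/(1-\rho)$, and introduce the scaled parameters
\[
A\equiv\alpha a,\qquad\gamma_l\equiv\alpha(c+l),\qquad D_l\equiv\alpha(b+l-a),\qquad M_l\equiv\max(\gamma_l-n,\,A+2).
\]
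Note that $A>n-1$ and $D_l\ge0$. Also $M_l=\gamma_l-n$ for $l\ge l_0\equiv\lceil3\theta\rceil$.

Take $L\equiv\lceil C_0N^4/\varepsilon\rceil$. We choose the constant $C_0$, depending only on $\alpha$, so that $L\ge l_0$, $\gamma_L\ge n^2$ and $\varepsilon_L\le\varepsilon/8$. We require the last inequality to persist when $a$ and $b$ are both increased by at most $2\theta$. We write $Y\asymp Y'$ if $L^{-C}\le Y/Y'\le L^{C}$ with $C$ depending only on $\alpha$. We often use the fact that
\begin{equation}\label{gam}
\Gamma(z+t)\asymp\Gamma(z)\quad\text{if }z\asymp1\text{ and }0\le t\le O(1).
\end{equation}

Encode a path $\omega=(S_0,R_1,\ldots,S_{L-1},R_L)$ as a string of $2nL$ bits. Its \emph{weight} $w(\omega)$ is its probability times the product in Theorem~\ref{chain}. This is an explicit rational number, and $Z_L=\sum_\omega w(\omega)$. For a prefix $v$, let $Z(v)$ be the total weight of its completions. It is positive unless $v$ violates one of the inclusions $R_l\subseteq S_l\supseteq R_{l+1}$.

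Call $(S_l,R_{l+1})$ the $l$th \emph{layer}. Fix a proper prefix $v$ with $Z(v)>0$, and let $k$ be its first incomplete layer. Then $v$ determines $Q\equiv R_k$ and prescribes some bits of layer $k$. For real $u\in[A,A+2]$ put $j_l\equiv u-|R_l|$ and $j_l'\equiv u-|S_l|$, and define
\begin{equation}\label{Y}
Y(u)\equiv\sum\gamma_L^{\,j_L}\prod_{l=k}^{L-1}
\frac{\Gamma(j_l+1)}{\Gamma(j_l'+1)}\cdot
\frac{x^{R_{l+1}}(1-x)^{S_l\setminus R_{l+1}}}{\Gamma(M_l-j_l'+1)\,\Gamma(D_{l+1}+j_{l+1}+1)} .
\end{equation}
The sum is over the completions of $v$ that respect the inclusions. Let
\[
K_k(u)\equiv\gamma_L^{-u}\prod_{l=k}^{L-1}\frac{\Gamma(\gamma_l-u+1)\,\Gamma(D_{l+1}+u+1)}{\theta^{-n}[c+l]_n}.
\]
If $w_k$ is the weight of the first $k$ layers of $v$, then
\begin{equation}\label{ZY}
Z(v)\asymp w_k\,\theta^{-|Q|}[c+k]_Q\,K_k(A)\,Y(A).
\end{equation}
To see this, use $[z]_r=\theta^r\Gamma(\alpha z+1)/\Gamma(\alpha z-r+1)$ in the weight, and note that the factors $[c+l]_{R_l}$ telescope. The last of them is within a factor $2$ of $(\theta\gamma_L)^{|R_L|}$. Replacing $\gamma_l-n$ by $M_l$ affects at most $l_0$ layers, and there \eqref{gam} applies.

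Our task is now to estimate $Y(A)$ in the sense of $\asymp$.

\section{Algorithms for Efficient Approximation of the Partial Sums}\label{algs}

We first estimate $Y(u)$ for an integer $u$, and then extrapolate to $u=A$. We use the theorem of \cite{JSV}: the permanent of a nonnegative rational matrix can be approximated to relative error $\varepsilon'$, with failure probability $\delta$, in time polynomial in the input length, $1/\varepsilon'$ and $\log(1/\delta)$. Irrational entries may be rounded, because a relative change $\varepsilon'$ in the entries of an $r\times r$ matrix changes the permanent by a factor between $(1-\varepsilon')^r$ and $(1+\varepsilon')^r$.

\subsection{The Case when $u$ is an Integer}

Let $u\in[A,A+2)$ be an integer, so that $u\ge n$. Think of $u$ labeled particles. Each site holds at most one, and the others form a \emph{pool}, whose sizes are $j_l$ and $j'_l$. The ratio $j_l!/j_l'!$ in \eqref{Y} counts the ways to fill $S_l\setminus R_l$ from the pool.

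To produce the other Gamma factors we send the pool through a bank of \emph{wires}, each of which carries at most one particle. Wires of weights $t_1,\ldots,t_m$ give a pool of size $j$ the weight $j!\,e_j(t_1,\ldots,t_m)$, where $e_j$ is the elementary symmetric function. We use two banks in layer $l$.

The \emph{first bank} has $m_l\equiv\lceil M_l\rceil$ wires of weight $1$. It contributes $m_l!/h_l!$, where $h_l\equiv m_l-j_l'$ is the number of idle wires. Since $M_l\ge A+2>u$ and $M_l>A+\alpha l-1$, we have
\begin{equation}\label{hmin}
h_l\ge\underline h_l\equiv\max(1,\alpha l-3),\qquad\sum_{l<L}1/\underline h_l=O(\log L).
\end{equation}

The \emph{second bank} has $m\equiv Lu^2$ wires. With $D=D_{l+1}$, their weights are defined by
\[
\prod_{i=1}^m(1+t_iz)=\sum_{j=0}^m\binom mj\frac{(z/m)^j}{(D+1)\cdots(D+j)} .
\]
The right side is a Laguerre polynomial in $-z/m$, so the $t_i$ are positive and can be computed in polynomial time. This bank contributes
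\[
\frac{\Gamma(D+1)}{\Gamma(D+j+1)}\prod_{i<j}\Big(1-\frac im\Big).
\]
Over all layers, the extra factors $1-i/m$ multiply to a number in $[\frac12,1]$.

Let $w_0(\omega)$ be the summand of \eqref{Y}, with $M_l$ replaced by $m_l$ and with these extra factors included. Put $\delta_l\equiv m_l-M_l\in[0,1)$. Gautschi's inequality
\[
h^\delta\le\Gamma(h+1)/\Gamma(h+1-\delta)\le(h+1)^\delta
\]
and \eqref{hmin} give
\[
Y(u)\asymp\widetilde Y\equiv\sum_\omega w_0(\omega)\prod_lh_l^{\delta_l}.
\]
The fractional powers are not supplied by the wires, and they are too numerous to ignore. We bound them using $\log h\le\lambda h-1-\log\lambda$. For positive $\lambda=(\lambda_k,\ldots,\lambda_{L-1})$ this gives
\[
\widetilde Y\le\Psi(\lambda)\equiv\sum_\omega w_0(\omega)\prod_l\exp\big(\delta_l(\lambda_lh_l-1-\log\lambda_l)\big).
\]

\begin{lemma}\label{perm}
Up to an explicit factor, $\Psi(\lambda)$ is the permanent of a nonnegative matrix of order $L^{O(1)}$.
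\end{lemma}

\begin{proof}
We build an acyclic directed graph. Layer $l$ has a vertex for each site at stage $S_l$, a vertex for each site at stage $R_{l+1}$, and a vertex for each wire of its two banks. The arcs are as follows.
\begin{itemize}
\item Site $i$ at stage $R_l$ leads to site $i$ at stage $S_l$.
\item Each wire of the preceding second bank leads to every site at stage $S_l$ and to every wire of the first bank.
\item Site $i$ at stage $S_l$ leads to site $i$ at stage $R_{l+1}$ with weight $x_i$, and to every wire of the second bank with weight $1-x_i$.
\item Each wire of the first bank leads to every wire of the second bank.
\end{itemize}
An arc entering a wire is also multiplied by the weight of that wire. The wires of the first bank now receive weight $e^{-\delta_l\lambda_l}$.

There are $u$ sources. They are the sites of $Q$ at stage $R_k$, together with $u-|Q|$ vertices that stand in for the preceding second bank. There are $u$ sinks. Each is reached from every site at stage $R_L$ with weight $1$, and from every wire of the last bank with weight $\gamma_L$.

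Up to a factor independent of $\omega$, the families of $u$ vertex-disjoint paths that occupy the sites of $\omega$ have total weight equal to the $\omega$-term of $\Psi(\lambda)$. Give each source a row and each sink a column. Give every other vertex a row, a column and a loop of weight $1$. Since the graph is acyclic, the permanent of the resulting matrix is the sum over the families of disjoint paths, with the unused vertices taking their loops. Finally, we impose the bits prescribed by $v$ by deleting either a vertex or its loop.
\end{proof}

Let $\E_\lambda$ denote expectation when $\omega$ is drawn with probability proportional to its term in $\Psi(\lambda)$.

\begin{lemma}\label{var}
For every $\lambda$ and $l$, we have $\operatorname{Var}_\lambda h_l\le\E_\lambda h_l$.
\end{lemma}

\begin{proof}
Let $p_j$ be the permanent obtained when the first bank of layer $l$ is replaced by $j$ of its wires, without loops. Then $j_l'=j$ has probability proportional to $\binom{m_l}{j}p_j$.

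The Heilmann--Lieb theorem \cite{HL} states that, in a graph with nonnegative edge weights,
\[
\sum_{\text{matchings }\mathcal M}\operatorname{weight}(\mathcal M)\prod_{i\text{ unmatched}}\zeta_i\ne0\qquad\text{if all }\Re\zeta_i>0 .
\]
Apply it to the bipartite graph of rows and columns, with $r$ loopless wires in our bank. Put $\zeta_i=\zeta$ on the rows and columns of these wires, and let the other $\zeta_i$ tend to $0$. By Hurwitz's theorem, $\sum_j\binom rj^2p_j\zeta^{2(r-j)}\neq0$ when $\Re\zeta>0$ and $r\ge u$. Hence $\sum_j\binom rj^2p_jz^j$ has only real zeros.

Replacing $z$ by $z/r^2$ and letting $r\to\infty$, we see that the polynomial $\sum_jp_jz^j/j!^2$ also has only real zeros. By Newton's inequalities, $p_j/j!$ is log-concave and has no internal zeros.

Let $P$ be the law of $h=h_l$, with mean $\mu$ and least value $h_0$. We have shown that $h!\,P(h)$ is log-concave. Thus $q(h)\equiv(h+1)P(h+1)/P(h)$ is nonincreasing on the support. For every function $g$,
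\[
\E_\lambda[h\,g(h)]=\E_\lambda[q(h)\,g(h+1)]+h_0P(h_0)\,g(h_0).
\]
The choice $g=1$ gives $\E_\lambda q\le\mu$. The choice $g(h)=h-\mu$ then gives
\[
\operatorname{Var}_\lambda h\le\E_\lambda q+\operatorname{Cov}_\lambda(q,h)\le\mu. \qedhere
\]
\end{proof}

\begin{lemma}\label{min}
The minimum of $\Psi$ over the box $1/(2m_l)\le\lambda_l\le2$ satisfies $\min\Psi\asymp Y(u)$.
\end{lemma}

\begin{proof}
We have $\partial\log\Psi/\partial\lambda_l=\delta_l(\mu_l-1/\lambda_l)$, where $\mu_l\equiv\E_\lambda h_l\in[1,m_l]$. So at a minimizer, $\lambda_l=1/\mu_l$ whenever $\delta_l>0$. At that point Jensen's inequality gives
\[
\log\frac{\Psi}{\widetilde Y}\le\sum_l\delta_l\,\E_\lambda\log\frac{\mu_l}{h_l}
\le\sum_l\E_\lambda\Big[\frac{\mu_l}{h_l}-1\Big]
=\sum_l\E_\lambda\frac{(h_l-\mu_l)^2}{\mu_lh_l}\le\sum_l\frac1{\underline h_l}.
\]
The last inequality uses Lemma~\ref{var}. The final sum is $O(\log L)$ by \eqref{hmin}, and $\Psi\ge\widetilde Y$ always holds.
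\end{proof}

\begin{algorithm}[Integer case]\label{algint}
The following steps return a number $\widehat Y(u)\asymp Y(u)$.
\begin{enumerate}
\item Evaluate $\log\Psi$ by Lemma~\ref{perm} and \cite{JSV}, and its gradient by finite differences.
\item By projected gradient descent, find a point $\lambda$ in the box at which $\log\Psi$ is within $1$ of its minimum.
\item Return the estimate of $\Psi(\lambda)$.
\end{enumerate}
\end{algorithm}

The function $\log\Psi$ is convex, and its first and second derivatives on the box are bounded by $L^{O(1)}$. Hence $L^{O(1)}$ evaluations of accuracy $L^{-O(1)}$ suffice.

\subsection{The General Case}

We show that $\log Y(u)$ is affine on $[A,A+2]$ up to an error $O(\log L)$. The two directions come from different representations. The chain gives concavity in unit steps, and the series \eqref{series} gives approximate convexity.

\begin{lemma}\label{concave}
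$Y(A)\,Y(A+2)\le Y(A+1)^2$.
\end{lemma}

\begin{proof}
Consider finite sums $f$ of monomials $y^Sz^jt^r$ with positive coefficients, where $S\subseteq[n]$, $r\in\{0,1,2\}$ and $j=A+2-r-|S|$. The exponent $j$ need not be an integer. Call $f$ \emph{stable} if it has no zero when $y_1,\ldots,y_n,z,t$ all lie in the open upper half-plane. By Hurwitz's theorem, nonzero limits of stable functions are stable.

If $f$ is stable and all its exponents $j$ are positive, then
\begin{equation}\label{herglotz}
\Im(\partial_zf/f)<0 .
\end{equation}
Indeed, $f$ is $z^e$, with $e>0$, times a polynomial in $z$ with no zeros in the upper half-plane.

Start from the stable function $y^Qz^{A-|Q|}(z+t)^2$. We apply to it the steps of \eqref{Y}, and check that each preserves stability.

\emph{Filling.} For $i=1,\ldots,n$ in turn, replace $f=f_0+y_if_1$ by $f_0+y_i(f_1+\partial_zf_0)$. Together these operations produce the factor $\Gamma(j_l+1)/\Gamma(j'_l+1)$. If $f_0=0$, nothing changes. Otherwise $f_0$ is stable, and stability of $f$ is equivalent to $\Im(f_1/f_0)\le0$. The exponents in $f_0$ are at least $A-n+1>0$. So \eqref{herglotz} applies to $f_0$, and the inequality is preserved.

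\emph{Thinning.} Substitute $x_iy_i+(1-x_i)z$ for $y_i$. This point lies in the upper half-plane.

\emph{Prescribed bits.} Keep only $f_0$ or only $y_if_1$. These are limits of $f$ under positive rescalings of $y_i$ and of $f$. They are nonzero because $Z(v)>0$.

\emph{Gamma factors.} Suppose that $s+j>0$ for all exponents $j$. Multiplying each monomial by $s+j$ maps $f$ to $z^{1-s}\partial_z(z^sf)$, which is stable by \eqref{herglotz}. The change of variable $z\mapsto-1/z$ shows the same for the multiplier $s-j$, provided all its values are positive. Gauss's formula
\[
\frac1{\Gamma(\zeta)}=\lim_{m\to\infty}\frac{\zeta(\zeta+1)\cdots(\zeta+m)}{m!\,m^{\zeta}}
\]
expresses the multipliers $1/\Gamma(M_l-j+1)$ and $1/\Gamma(D_{l+1}+j+1)$ as limits of products of such multipliers, combined with positive rescalings. The positivity conditions hold because $-1<j\le A+2\le M_l$ and $D_{l+1}\ge0$.

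After the last layer, let $y_i\to1$ and $z\to\gamma_L$. We obtain
\[
Y(A+2)+2Y(A+1)\,t+Y(A)\,t^2 .
\]
This real polynomial has no zeros in the upper half-plane, so its discriminant is nonnegative.
\end{proof}

\begin{lemma}\label{convex}
There is a convex function $\psi$ such that $Y(u)\asymp e^{\psi(u)}$ on $[A,A+2]$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{pos}
T_RC_\kappa^{(\alpha)}(X)\ge0\qquad\text{when all }x_i\ge0 .
\end{equation}
We use three facts about the nonsymmetric Jack polynomials for $\alpha>0$. They have nonnegative coefficients \cite{KS}. Each $C_\kappa^{(\alpha)}$ is a nonnegative combination of them \cite{BF}. The lowering operator $\widehat\Phi\equiv T_1s_{12}s_{23}\cdots s_{n-1,n}$ maps each of them to a nonnegative multiple of another \cite{BF}. On symmetric functions $\widehat\Phi^r=T_1\cdots T_r$ for $r\le n$, and \eqref{pos} follows by symmetry.

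Let $k'\equiv\max(k+1,l_0)$. There are $O(1)$ layers $l$ with $k\le l<k'$. By \eqref{gam}, their factors in \eqref{Y} are independent of $u$ in the sense of $\asymp$. Hence
\[
Y(u)\asymp\sum_Rg_R\,Y_R(u),
\]
where the $g_R\ge0$ do not depend on $u$. Here $Y_R$ is the sum \eqref{Y} started at $R_{k'}=R$, with no bits prescribed. Sums of log-convex functions are log-convex, so it suffices to treat each $Y_R$, with constants independent of $R$.

Put $a_u\equiv\theta u$ and $b_u\equiv b+\theta(u-A)$. The parameters $(a_u,b_u,c)$ give the same $\gamma_l$ and $D_l$ as $(a,b,c)$. They satisfy $c+l-a_u>\tau$ for $l\ge k'$. Apply Lemmas~\ref{contig} and~\ref{tail} with these parameters, and rewrite the weights as in \eqref{ZY}. In view of \eqref{V}, we obtain
\begin{equation}\label{YR}
Y_R(u)\asymp\frac{\theta^{|R|}(1-x)^R\det(I-X)^{a_u}}{K_{k'}(u)\,[a_u]_R\,[b_u+k']_R}
\sum_\kappa\frac{(a_u)_\kappa\,(b_u+k')_\kappa}{|\kappa|!\,(c+k')_\kappa}\,T_RC^{(\alpha)}_\kappa(X).
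\end{equation}

We examine the factors of \eqref{YR} as functions of $u$. The logarithm of the determinant factor is linear. The factors $[a_u]_R$ and $[b_u+k']_R$ are constant in the sense of $\asymp$, by \eqref{gam}. Since $(\log\Gamma)''(z)\le1/z+1/z^2$, we have $|(\log K_{k'})''|=O(\log L)$. So $\log K_{k'}$ is affine up to $O(\log L)$.

Finally,
\[
(a_u)_\kappa=\prod_{i=1}^n\Gamma(a_u-(i-1)\theta+\kappa_i)\Big/\prod_{i=1}^n\Gamma(a_u-(i-1)\theta).
\]
The numerator is log-convex in $u$. The denominator does not depend on $\kappa$, and its logarithm is affine up to $O(\log L)$. For the factor $i=n$ this follows from \eqref{gam}, and for the others from the bound on $(\log\Gamma)''$. The same holds for $(b_u+k')_\kappa$. Once these denominators are taken out, the series in \eqref{YR} is log-convex by \eqref{pos}.
\end{proof}

By Lemmas~\ref{concave} and~\ref{convex},
\[
\Delta\equiv\psi(A)-2\psi(A+1)+\psi(A+2)=O(\log L).
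\]
A convex function on $[A,A+2]$ differs from its chord by at most $\Delta$. Therefore $\log Y$ is affine on this interval up to $O(\log L)$, which justifies the next algorithm.

\begin{algorithm}[General case]\label{alggen}
Given a proper prefix $v$ with $Z(v)>0$, the following steps return a number $\widehat Z(v)\asymp Z(v)$.
\begin{enumerate}
\item Put $u\equiv\lceil A\rceil$ and $t\equiv u-A$.
\item Compute $\widehat Y(u)$ and $\widehat Y(u+1)$ by Algorithm~\ref{algint}.
\item Return the right side of \eqref{ZY}, with $\widehat Y(u)^{1+t}\,\widehat Y(u+1)^{-t}$ in place of $Y(A)$.
\end{enumerate}
\end{algorithm}

\section{Complexity Analysis}\label{complexity}

Algorithm~\ref{alggen} errs by at most a factor $\Lambda=L^{O(1)}$. It runs in time polynomial in $L$, the input length and $\log(1/\delta)$, where $\delta$ is its failure probability. Such crude estimates suffice, by the following weighted form of a theorem of Sinclair and Jerrum \cite{SJ}. We recall their argument.

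\begin{lemma}\label{boost}
Let $w\ge0$ be a weight on $\{0,1\}^d$, computable in polynomial time and not identically zero. Suppose that for every prefix $v$ we can decide whether $Z(v)=0$, and can estimate $Z(v)$ within a factor $\Lambda$. Then $\sum_\omega w(\omega)$ can be approximated to relative error $\varepsilon$, with probability at least $7/8$, using a number of steps and estimates polynomial in $d$, $\Lambda$ and $1/\varepsilon$.
\end{lemma}

\begin{proof}
Consider the tree of prefixes with $Z(v)>0$. Give the edge from $v$ to its parent the weight $\widehat Z(v)$, using the exact weight at the leaves. Run the lazy reversible random walk with these edge weights.

The vertices of the subtree at $v$ have total weighted degree at most $2d\Lambda Z(v)$. The edge above $v$ has weight at least $Z(v)/\Lambda$. Each component of a vertex set that avoids the root has its own top edge. Since one side of every cut avoids the root, the conductance is at least $1/(4d\Lambda^2)$. The root has stationary mass at least $1/(2d\Lambda^2)$. By Cheeger's inequality, the walk started at the root mixes in polynomial time.

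The leaves have stationary mass at least $1/(2d\Lambda)$, distributed in proportion to $w$. We can therefore sample approximately from $w$, and likewise from the completions of any prefix. Starting at the root, estimate the conditional probabilities of the two values of the next bit, and move to the one that appears more likely. On reaching a leaf $\omega$, divide $w(\omega)$ by the product of the $d$ estimated probabilities. With high probability each true probability is at least $1/3$, so polynomially many samples give each to relative error $\varepsilon/(4d)$.
\end{proof}

Our estimates are randomized. We store each one when it is first computed, and choose $\delta$ so that, with probability at least $7/8$, all those requested are correct. Lemma~\ref{boost} with $d=2nL$ then approximates $Z_L$. By Theorem~\ref{chain}, we obtain $\Ftwo$ under the assumptions \eqref{normal}.

\begin{proof}[Proof of Theorem~\ref{main}]
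It remains to reduce to \eqref{normal}. We use the relations of Pfaff, Euler and Kummer, which hold for all $\alpha>0$ \cite{Yan}, \cite[Ch.~13]{Forrester}:
\begin{align*}
\Ftwo(a,b;c;X)&=\det(I-X)^{-a}\,\Ftwo\big(a,c-b;c;-X(I-X)^{-1}\big),\\
\Ftwo(a,b;c;X)&=\det(I-X)^{c-a-b}\,\Ftwo(c-a,c-b;c;X),\\
\Fone(a;c;X)&=e^{\tr X}\,\Fone(c-a;c;-X).
\end{align*}
Each of them preserves $\eta$.

Consider ${}_2F_1$. By the first relation we may assume that $0\le X<I$. By the second we may assume that $b\ge c/2$, and $c/2\ge\tau+\eta$. If $a>b$, we exchange $a$ and $b$, which only increases $c-a$. Finally we delete the zero eigenvalues, which leaves the function unchanged and lowers $\tau$; if none remain, the value is $1$. Now \eqref{normal} holds, and $N$ is bounded by a polynomial in the quantities listed in the theorem.

Consider ${}_1F_1$. By the third relation we may assume that $X\ge0$. We compare $\Fone(a;c;X)$ with $\Ftwo(a,b;c;X/b)$, where $b\ge\max(2c,4\tr X)$. Both series have nonnegative terms, and both sums are at least $1$.

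Since $0<(a)_\kappa\le(c)_\kappa$, the terms of degree greater than $m$ sum to at most $2^{-m}e^{2\tr X}$ in the first series. In the second they sum to at most
\[
2^{-m}\det(I-2X/b)^{-b}\le2^{-m}e^{4\tr X}.
\]
Corresponding terms of degree at most $m$ differ by the factor $(b)_\kappa/b^{|\kappa|}$, whose logarithm has modulus at most $2m(m+\tau)/b$. So some $m=O(1+\tr X+\log(1/\varepsilon))$ and a polynomially large $b$ make the two functions agree to relative error $\varepsilon/4$. We then apply the case already proved.
\end{proof}

\section{Eigenvalue Statistics}\label{stats}

Consider the $n\times n$ $\beta$-Wishart ensemble with $\nu>n-1$ degrees of freedom and positive definite covariance $\Sigma$, and put $\alpha=2/\beta$. Its largest eigenvalue satisfies \cite{DEKV}
\begin{align*}
P(\lambda_{\max}<s)={}&\prod_{i=0}^{n-1}\frac{\Gamma(1+i\theta)}{\Gamma(1+(\nu+i)\theta)}\cdot
\det\big(\tfrac s2\Sigma^{-1}\big)^{\nu\theta}\\
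&\times\Fone\big(\nu\theta;\,\nu\theta+\tau+1;\,-\tfrac s2\Sigma^{-1}\big).
\end{align*}
Here $\eta=\min(1,(\nu-n+1)\theta)$, and the argument is negative definite for $s>0$.

For every fixed rational $\beta>0$, Theorem~\ref{main} therefore approximates this probability in time polynomial in $n$, $\nu$, $1/\eta$, $s\|\Sigma^{-1}\|$, $1/\varepsilon$ and the input length. The error is relative. The guarantee thus holds also in the far left tail, where sampling the ensemble would need exponentially many trials. Both largest-eigenvalue distributions computed in \cite{KE} are special cases.

\section{Conclusions and Open Problems}\label{concl}

For ${}_1F_1$ and ${}_2F_1$ in the Euler range with semidefinite argument, the superpolynomial cost of the Jack series is not needed to obtain a prescribed relative accuracy. The series is used only in the analysis, and the algorithm never sums it.

Several cases remain open. We have not treated indefinite $X$, the function ${}_0F_1$, or parameters outside the Euler range. In the first and last of these cases the probabilities in our chain can become negative. We have also not treated $p\ge3$, $q\ge2$, or two matrix arguments. There we expect each site to need more than two states, and we do not know a substitute for Lemma~\ref{perm}.

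It would also be valuable to turn Theorem~\ref{chain} into a practical method. The natural route is to guide the chain by cheaper estimates of the partial sums than those of Algorithm~\ref{alggen}. Finally, we do not know whether randomness can be avoided for general $\alpha$.

\end{document}
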